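# On Oracle Inequalities for Distributional Inputs: A Short Proof via Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with distributional inputs, every training input is a probability measure that is seen only through a finite sample. Fiedler, Massiani, Solowjow and Trimpe (2024) established an oracle inequality for support vector machines in this setting. Their proof uses a generalized representer theorem, perturbation theory for the solution map, and concentration in Hilbert spaces. We give a short proof of the same inequality, with its stated hypotheses and constants, whose only external tool is McDiarmid's inequality. Once the loss is centered at zero, the embedding error enters only as a bias in the mean of the training objective, and a single stability estimate controls both the mean and the fluctuations of the regularized risk. The argument yields a smaller bound and also covers nondifferentiable losses.

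## 1. Introduction

Many prediction problems have probability distributions as their natural inputs. Suppose, for example, that a batch of powder is to be graded according to its particle size distribution $Q$. Only finitely many particles can be measured, so a training example consists of a grade $y$ and a *bag* $S$ of samples from $Q$. The usual kernel approach embeds each bag into a Hilbert space and minimizes a regularized empirical risk on the embedded data. Its analysis has to account for two sources of error, since there are finitely many bags and each bag is finite.

For the squared loss, this approach was analyzed by Szabó et al. (2015; 2016) with kernel mean embeddings (KMEs), and by Meunier et al. (2022) with more general Hilbertian embeddings. Lopez-Paz et al. (2015) considered empirical risk minimization for classification. Oracle inequalities for support vector machines (SVMs) with general losses are due to Fiedler et al. (2024). Their first main result, Theorem 3.1 there, needs no covering assumption and is the subject of this work. Later, Fiedler (2026) treated clippable losses by a more advanced argument. That result concerns the clipped predictor and has a factor 9 in front of the approximation error, so it does not contain the earlier theorem. Wang et al. (2026) give perturbation bounds for the hinge loss with a linear kernel on the embeddings.

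The only proof of the theorem that we know is the original one. It compares three SVM solutions, belonging to the observed data, the unobserved exact embeddings, and the population, and it splits the excess risk into five terms. A Bochner-integral representation of SVM solutions and the resulting perturbation bound (Steinwart & Christmann, 2008, Chapter 5) turn these terms into vector-valued averages. The averages are then controlled by a Hilbert space Hoeffding inequality and a union bound over the bags.

**Contributions** We show that all of these tools can be omitted. Our proof involves only the SVM trained on bags, differentiates no risk functional, and applies one scalar concentration inequality once. It also removes a term of order $1/\lambda$ from the coefficient of the embedding error, and it extends to nonsmooth losses.

The ingredients are classical. The stability estimate, the exchange of one sample, and their combination with McDiarmid's inequality come from Bousquet & Elisseeff (2002). Shalev-Shwartz et al. (2009) used stability to bound expected excess risks. Subtracting the loss at zero is a device from robust statistics, used for SVMs by Christmann et al. (2009). The closest antecedent is Section 4 of Fiedler et al. (2024) itself, where stability bounds the generalization gap for identically distributed bags and losses that are continuous in the input. Our observation is that centering the loss and restricting to a suitable ball make this method applicable to the regularized risk, under the hypotheses of the oracle inequality and within its constants.

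**Outline** Section 2 fixes the setting and Section 3 states the oracle inequality. In Section 4 we state a stronger bound and deduce the inequality from it. Section 5 concludes. Appendix A records standard background, and Appendix B contains the complete proof of the stronger bound.

## 2. Distributional Learning Setup

We use the setting, and most of the notation, of Fiedler et al. (2024).

**Preliminaries** For a kernel $k$, we write $H_k$ for its reproducing kernel Hilbert space (RKHS), $\|\cdot\|_k$ for the norm, $\Phi_k(x)=k(\cdot,x)$, and $\|k\|_\infty=\sup_x\sqrt{k(x,x)}$. The reproducing property and the Cauchy–Schwarz inequality give

$$|f(x)|\le\|k\|_\infty\|f\|_k,\qquad |f(x)-f(x')|\le\|f\|_k\,\|\Phi_k(x)-\Phi_k(x')\|_k. \tag{1}$$

The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero.

**Statistical learning theory** Given a measurable space $\mathcal X$ and a closed set $\mathcal Y\subseteq\mathbb R$, a loss is a measurable map $\ell:\mathcal X\times\mathcal Y\times\mathbb R\to\mathbb R_{\ge0}$. Convexity and the derivative $\ell'$ refer to the last argument. Let $|\ell|_{1,B}$ be the smallest common Lipschitz constant of the functions $\ell(x,y,\cdot)$ on $[-B,B]$. For a distribution $\mu$ on $\mathcal X\times\mathcal Y$ and $\lambda>0$, put

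$$\mathcal R_{\ell,\mu}(f)=\int\ell(x,y,f(x))\,\mathrm d\mu(x,y),\qquad \mathcal R_{\ell,\mu,\lambda}(f)=\mathcal R_{\ell,\mu}(f)+\lambda\|f\|_k^2,$$

$$\mathcal R^{H_k*}_{\ell,\mu}=\inf_{f\in H_k}\mathcal R_{\ell,\mu}(f),\qquad A^{(2)}_{\ell,\mu}(\lambda)=\inf_{f\in H_k}\mathcal R_{\ell,\mu,\lambda}(f)-\mathcal R^{H_k*}_{\ell,\mu}.$$

We identify a data set $D$ with its empirical measure. The *SVM solution* $f_{D,\lambda}$ is the minimizer of $\mathcal R_{\ell,D,\lambda}$ over $H_k$.

**Two-stage sampling setup** Let $\mathcal M_1(\mathcal S)$ be the set of Borel probability measures on a topological space $\mathcal S$, with the topology of weak convergence. We are given a map $\Pi$ from $\mathcal M_1(\mathcal S)$ into a Hilbert space $\mathcal H$, whose image is the input space $\mathcal X$, and an estimator $\hat\Pi:\bigcup_M\mathcal S^M\to\mathcal X$.

**Assumption 2.1.** The set $\mathcal X$ is Borel in the separable space $\mathcal H$. The map $\Pi$ and the restrictions of $\hat\Pi$ to the product spaces $\mathcal S^M$ are measurable.

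In the first stage, $(Q_1,y_1),\dots,(Q_N,y_N)$ are drawn i.i.d. from a distribution $P$. Given these, bags $S^{(n)}\sim Q_n^{\otimes M_n}$ are drawn independently. The letter $P$ also denotes the law of $(\Pi Q_n,y_n)$. The training set and the embedding errors are

$$\mathcal D_{\hat\Pi}=(Z_1,\dots,Z_N),\qquad Z_n=(\hat\Pi S^{(n)},y_n),\qquad e_n=\|\hat\Pi S^{(n)}-\Pi Q_n\|_{\mathcal H}.$$

The $Z_n$ are independent, although their laws may differ because the bag sizes $M_n$ may differ. The kernel $k$ can be defined on $\mathcal X$ or on all of $\mathcal H$, and nothing below depends on this choice.

**Special case: Kernel mean embeddings** For a bounded measurable kernel $\kappa$ on $\mathcal S$, one takes $\mathcal H=H_\kappa$, $\Pi_\kappa Q=\int\kappa(\cdot,s)\,\mathrm dQ(s)$, and $\hat\Pi_\kappa S=\frac1M\sum_{m=1}^M\kappa(\cdot,S_m)$.

## 3. The Oracle Inequality

Whenever $\ell(\cdot,\cdot,0)\le B_\ell$, we abbreviate

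$$r=\sqrt{B_\ell/\lambda},\qquad B_f=\|k\|_\infty r,\qquad L=|\ell|_{1,B_f}.$$

Our goal is the following result.

**Theorem 3.1** (Fiedler et al., 2024, Theorem 3.1)**.** *Under Assumption 2.1, let $\ell$ be a convex differentiable loss and $k$ a bounded measurable kernel with separable RKHS. Suppose there are constants $B_\ell,B'_\ell\ge0$, functions $\gamma_1,\alpha_k\in\mathcal K$, a family $(\gamma_{3,B})_{B>0}\subseteq\mathcal K$ that is nondecreasing in $B$, and functions $B_n:(0,1)\to\mathbb R_{\ge0}$ such that, for all $x,x'\in\mathcal X$ and $y\in\mathcal Y$,*

1. *$\ell(x,y,0)\le B_\ell$ and $|\ell'(x,y,0)|\le B'_\ell$;*
2. *$|\ell'(x,y,t)-\ell'(x',y,t')|\le\gamma_1(\|x-x'\|_{\mathcal H})+\gamma_{3,B}(|t-t'|)$ whenever $|t|,|t'|\le B$;*
3. *$\|\Phi_k(x)-\Phi_k(x')\|_k\le\alpha_k(\|x-x'\|_{\mathcal H})$;*
4. *$\mathbb P[e_n>B_n(\eta)]<\eta$ for all $n$ and $\eta\in(0,1)$.*

*Fix $\lambda>0$ and $\delta\in(0,1)$, and set*

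$$\tau=\ln(2/\delta),\qquad G=B'_\ell+\gamma_{3,B_f}(B_f),\qquad \alpha_\lambda=\|k\|_\infty\big(\gamma_1+\gamma_{3,B_f}\circ(r\alpha_k)\big)+G\alpha_k.$$

*Then, with probability at least $1-\delta$,*

$$\begin{aligned}
\mathcal R_{\ell,P,\lambda}(f_{\mathcal D_{\hat\Pi},\lambda})-\mathcal R^{H_k*}_{\ell,P}\le{}& A^{(2)}_{\ell,P}(\lambda)+\frac{2r+L\|k\|_\infty/\lambda}{N}\sum_{n=1}^N\alpha_\lambda\big(B_n(\delta/(2N))\big)\\
&+\frac{2LG\|k\|_\infty^2}{\lambda}\left(\sqrt{\frac{2\tau+1}{N}}+\frac{4\tau}{3N}\right).
\end{aligned}$$

These hypotheses make $\ell'$ continuous in $x$, but not $\ell$ itself. Indeed, one may add any bounded nonnegative measurable function of $x$ to $\ell$, at the cost of enlarging $B_\ell$. The losses at an exact and an estimated embedding therefore need not be close. This obstacle disappears for the *centered loss*

$$\ell_0(x,y,t)=\ell(x,y,t)-\ell(x,y,0),$$

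which has the same SVM solutions and the same excess risks as $\ell$.

## 4. Stability-based Oracle Inequality

We derive Theorem 3.1 from a statement in which no derivatives appear.

**Theorem 4.1.** *Under Assumption 2.1, let $k$ be a bounded measurable kernel with separable RKHS, let $\lambda>0$, and let $\ell$ be a convex loss with $\ell(\cdot,\cdot,0)\le B_\ell$ and $L<\infty$. Suppose that $\gamma_1,\alpha_k:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are nondecreasing and that, for all $x,x'\in\mathcal X$, $y\in\mathcal Y$ and $t\in\mathbb R$, with $s=\|x-x'\|_{\mathcal H}$,*

$$|\ell_0(x,y,t)-\ell_0(x',y,t)|\le|t|\,\gamma_1(s),\qquad\|\Phi_k(x)-\Phi_k(x')\|_k\le\alpha_k(s). \tag{2}$$

*Define*

$$C=\frac{L^2\|k\|_\infty^2}{\lambda},\qquad\omega=\|k\|_\infty\gamma_1+L\alpha_k,\qquad\Delta=\frac1N\sum_{n=1}^N\mathbb E\min\{r\omega(e_n),2C\}.$$

*Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

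$$\mathcal R_{\ell,P,\lambda}(f_{\mathcal D_{\hat\Pi},\lambda})-\mathcal R^{H_k*}_{\ell,P}\le A^{(2)}_{\ell,P}(\lambda)+2\Delta+C\left(\frac1N+\sqrt{\frac{2\ln(1/\delta)}{N}}\right). \tag{3}$$

*Proof sketch for Theorem 4.1.* On a ball containing all SVM solutions, the mean of the centered training objective is within $\Delta$ of the centered population objective. Replacing one bag changes the loss of the learned function by at most $C/N$. This bounds the expected excess regularized risk by $2\Delta+C/N$. It also shows that the regularized risk has bounded differences $2C/N$, so McDiarmid's inequality gives (3). The full proof is in Appendix B. □

**Example 4.2.** If $\ell$ does not depend on $x$, we can take $\gamma_1=0$. For the hinge loss $\max\{0,1-yt\}$ with $\mathcal Y=\{-1,1\}$, which Theorem 3.1 excludes, we have $B_\ell=1$ and $L\le1$. Hence $C\le\|k\|_\infty^2/\lambda$ and $\Delta\le\frac{1}{N\sqrt\lambda}\sum_n\mathbb E\,\alpha_k(e_n)$.

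*Proof of Theorem 3.1.* By hypothesis 2, the derivative of $t\mapsto\ell(x,y,t)-\ell(x',y,t)$ is at most $\gamma_1(\|x-x'\|_{\mathcal H})$ in absolute value. The mean value theorem and hypothesis 3 therefore give (2). Hypotheses 1 and 2 also give $|\ell'(x,y,t)|\le G$ for $|t|\le B_f$, so $L\le G$. Thus Theorem 4.1 applies, and

$$\omega\le\alpha_\lambda,\qquad C\le LG\|k\|_\infty^2/\lambda.$$

Splitting each expectation in $\Delta$ according to whether $e_n\le B_n(\delta/(2N))$, we obtain from hypothesis 4 that

$$2\Delta\le\frac{2r}{N}\sum_{n=1}^N\alpha_\lambda\big(B_n(\delta/(2N))\big)+\frac{2C}{N}.$$

After inserting this into (3), it remains to check that

$$\frac3N+\sqrt{\frac{2\ln(1/\delta)}N}\le2\sqrt{\frac{2\tau+1}N}+\frac{8\tau}{3N}.$$

The square root on the left is at most $\sqrt{(2\tau+1)/N}$. Since $\tau>\ln2>5/8$, each of $\sqrt{(2\tau+1)/N}$ and $8\tau/(3N)$ is at least $3/(2N)$, which proves the claim. □

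*Remark* 4.3. The summand $L\|k\|_\infty/\lambda$ in Theorem 3.1 was not needed, and $\gamma_{3,B}$ served only to bound $L$. The proof printed in Fiedler et al. (2024) ends with $\sqrt{2\tau/N}+\sqrt{1/N}$, whereas the statement there has the smaller term $\sqrt{(2\tau+1)/N}$. We have proved the stated version.

Because only expected embedding errors enter (3), the specialization to KMEs needs no tail bound and has no factor $\ln N$.

**Corollary 4.4.** *In Theorem 4.1, let $\Pi=\Pi_\kappa$ and $\hat\Pi=\hat\Pi_\kappa$, and let $\omega$ be concave. Then (3) holds with $\Delta$ replaced by*

$$\frac rN\sum_{n=1}^N\omega\!\left(\frac{\|\kappa\|_\infty}{\sqrt{M_n}}\right).$$

*Proof.* Given $Q_n$, the vector $\hat\Pi_\kappa S^{(n)}$ is an average of $M_n$ independent vectors with mean $\Pi_\kappa Q_n$ and norm at most $\|\kappa\|_\infty$. Hence $\mathbb E e_n^2\le\|\kappa\|_\infty^2/M_n$. Jensen's inequality and monotonicity give $\mathbb E\,\omega(e_n)\le\omega(\mathbb E e_n)\le\omega(\|\kappa\|_\infty/\sqrt{M_n})$. □

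## 5. Conclusion

We obtained Theorem 3.1 of Fiedler et al. (2024), in a stronger form, from a bias estimate and a stability estimate for the centered loss. The covering-number and generalization bounds of that paper have separate proofs, which we have not revisited.

Like the original bound, (3) has a first-stage term of order $1/(\lambda\sqrt N)$ for globally Lipschitz losses. Fiedler (2026) obtains a better dependence on $\lambda$ for clipped predictors. In one-stage sampling, deeper concentration results for stable algorithms reach the order $1/(\lambda N)$, with a logarithmic factor in Klochkov & Zhivotovskiy (2021) and without it in Nguyen-Cung & Nguyen (2026). It would be interesting to combine these results with the bias estimate used here.

## A. Additional Technical Background

**McDiarmid's inequality** (McDiarmid, 1989) Let $Z_1,\dots,Z_N$ be independent, not necessarily with the same law. Let $\Psi$ be a measurable real function whose value changes by at most $c$ when any one of its $N$ arguments is changed. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,

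$$\Psi(Z_1,\dots,Z_N)\le\mathbb E\,\Psi(Z_1,\dots,Z_N)+c\sqrt{N\ln(1/\delta)/2}.$$

**SVM solutions** For convex $\ell$, expanding the squared norm shows that $J=\mathcal R_{\ell,D,\lambda}$ satisfies, for $t\in(0,1)$,

$$J((1-t)f+tg)\le(1-t)J(f)+tJ(g)-\lambda t(1-t)\|f-g\|_k^2.$$

Taking $t=1/2$ shows that minimizing sequences are Cauchy. As $J$ is continuous, it has a unique minimizer $f_{D,\lambda}$. For $f=f_{D,\lambda}$ the left side is at least $J(f)$, so rearranging, dividing by $t$ and letting $t\downarrow0$ gives

$$J(g)-J(f_{D,\lambda})\ge\lambda\|g-f_{D,\lambda}\|_k^2\qquad(g\in H_k). \tag{4}$$

**Measurability** Fix a dense sequence in $H_k$. Its first element whose objective is below $\inf J+1/m$ depends measurably on $D$ and converges to $f_{D,\lambda}$ as $m\to\infty$. Hence $D\mapsto f_{D,\lambda}$ is measurable. The map $(f,x)\mapsto f(x)$ is jointly measurable, being measurable in $x$ and continuous on the separable space $H_k$.

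## B. Proof of the General Result

*Proof of Theorem 4.1.* Put $\Lambda=L\|k\|_\infty$, so that $C=\Lambda^2/\lambda$, and write $f_D=f_{D,\lambda}$. For $z=(x,y)$ and a distribution $\mu$ on $\mathcal X\times\mathcal Y$, define

$$h(f,z)=\ell_0(x,y,f(x)),\qquad J_\mu(f)=\int h(f,z)\,\mathrm d\mu(z)+\lambda\|f\|_k^2.$$

Thus $J_\mu$ differs from $\mathcal R_{\ell,\mu,\lambda}$ by a finite constant. We have $h(0,z)=0$ and $h\ge-B_\ell$, and by (1) the function $h(\cdot,z)$ is $\Lambda$-Lipschitz on $\{\|f\|_k\le r\}$. Consequently, $J_\mu(f)\le0$ implies first $\lambda\|f\|_k^2\le B_\ell$ and then $\lambda\|f\|_k^2\le\Lambda\|f\|_k$. Such an $f$ lies in

$$U=\big\{f\in H_k:\|f\|_k\le\min\{r,\Lambda/\lambda\}\big\}.$$

Since $J_\mu(0)=0$, every $f_D$ belongs to $U$, and $\inf_UJ_P=\inf_{H_k}J_P$. On $U$ we have $|h|\le C$.

**Bias.** Fix $f\in U$. For $\|x-x'\|_{\mathcal H}=s$, changing first the input argument of $\ell_0$ and then the prediction gives, by (1) and (2),

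$$|h(f,(x,y))-h(f,(x',y))|\le|f(x)|\gamma_1(s)+L|f(x)-f(x')|\le r\omega(s).$$

The left side is also at most $2C$. Apply these bounds to $Z_n$ and $(\Pi Q_n,y_n)$, the latter of which has law $P$. Taking expectations and averaging over $n$ yields

$$\big|\mathbb E J_{\mathcal D_{\hat\Pi}}(f)-J_P(f)\big|\le\Delta\qquad\text{for every fixed }f\in U. \tag{5}$$

**Stability.** Let $\tilde D$ arise from a data set $D$ of size $N$ by replacing one entry $z$ with $\tilde z$. Write $f=f_D$ and $\tilde f=f_{\tilde D}$. When we add (4) for the two data sets, the regularizers and the common entries cancel, leaving

$$2\lambda\|f-\tilde f\|_k^2\le\frac{h(\tilde f,z)-h(f,z)+h(f,\tilde z)-h(\tilde f,\tilde z)}{N}\le\frac{2\Lambda}{N}\|f-\tilde f\|_k.$$

Hence $\|f-\tilde f\|_k\le\Lambda/(\lambda N)$, and so

$$|h(f,w)-h(\tilde f,w)|\le C/N\qquad\text{for all }w\in\mathcal X\times\mathcal Y. \tag{6}$$

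Moreover, $J_D(f)\le J_D(\tilde f)$, and $J_P-J_D$ is a difference of two averages of $h$. Therefore (6) gives

$$J_P(f)-J_P(\tilde f)\le(J_P-J_D)(f)-(J_P-J_D)(\tilde f)\le2C/N. \tag{7}$$

By symmetry, $D\mapsto J_P(f_D)$ has bounded differences $2C/N$.

**Mean.** Now let $D=\mathcal D_{\hat\Pi}$, let $D'=(Z'_1,\dots,Z'_N)$ be an independent copy, and let $D^n$ be $D$ with $Z_n$ replaced by $Z'_n$. Exchanging $Z_n$ and $Z_n'$ preserves the joint law of $(D,D')$, so by (6),

$$\mathbb E\,h(f_D,Z'_n)=\mathbb E\,h(f_{D^n},Z_n)\le\mathbb E\,h(f_D,Z_n)+C/N. \tag{8}$$

For every $g\in U$ it follows that

$$\begin{aligned}
\mathbb E J_P(f_D)&\le\mathbb E J_{D'}(f_D)+\Delta&&\text{by (5) for }D',\text{ conditionally on }D,\\
&\le\mathbb E J_D(f_D)+\Delta+C/N&&\text{by (8), averaged over }n,\\
&\le\mathbb E J_D(g)+\Delta+C/N&&\text{since }f_D\text{ minimizes }J_D,\\
&\le J_P(g)+2\Delta+C/N&&\text{by (5).}
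\end{aligned}$$

**Finishing.** Take the infimum over $g\in U$, and apply McDiarmid's inequality with $c=2C/N$, as (7) allows. With probability at least $1-\delta$,

$$J_P(f_D)-\inf_{H_k}J_P\le2\Delta+\frac CN+C\sqrt{\frac{2\ln(1/\delta)}{N}}.$$

The left side equals $\mathcal R_{\ell,P,\lambda}(f_D)-\mathcal R^{H_k*}_{\ell,P}-A^{(2)}_{\ell,P}(\lambda)$, so this is (3). □
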